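# THE SHARP NUMERICAL RANGE BOUND FOR MULTIPRECONDITIONED MINIMAL RESIDUAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the worst-case convergence rate of multipreconditioning for non-Hermitian linear systems, in exact arithmetic and under a numerical range assumption. The joint numerical range of the $N$ preconditioned operators is assumed to lie in a compact convex set $\Omega\subset\mathbb C^N$ that avoids the origin. The operators need not commute. It is proven that $k$ iterations of multipreconditioned Orthomin give a relative residual of at most $3\gamma^{-k}$, where $\log\gamma$ is the value at the origin of the pluricomplex Green function of $\Omega$. These iterations use $Nk$ search directions and no knowledge of $\Omega$. For every such $\Omega$ there are systems on which even complete multipreconditioned GMRES, whose search space can grow like $N^k$, does no better than $\gamma^{-k}$. The upper bound also limits the number of expensive iterations in an adaptive algorithm. For real $\Omega$, the rate equals the numerical range rate of GMRES with the best fixed combination of the preconditioners. For suitable complex $\Omega$, with $N$ growing, multipreconditioning reduces the worst-case iteration count of every fixed combination to almost its square root, and this exponent is optimal.

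**Key words.** Krylov subspace methods, multipreconditioning, GMRES, Orthomin, joint numerical range, Faber polynomials, pluricomplex Green function

**AMS subject classifications.** 65F10, 65F08, 47A12, 32U35

## 1. Introduction

A nonsingular linear system $Ax_*=b$ is considered for which $N$ preconditioners $H^1,\dots,H^N$ are available. In domain decomposition, for instance, there is one per subdomain. The usual approach is to run a Krylov method with the sum $H=\sum_sH^s$. Multipreconditioning keeps the $N$ contributions apart and lets the minimization combine them. It was introduced for the conjugate gradient method by Bridson and Greif [4]. Spillane [18] made it adaptive, with a test that decides at each iteration whether the extra search directions are needed. The extension to nonsymmetric problems is the last of the problems left open in [18].

Two families of algorithms exist for such problems. The complete multipreconditioned GMRES algorithm (MPGMRES) of Greif, Rees, and Szyld [11] applies every preconditioner to every new basis vector. Its search space contains the Krylov space of each combination of the $H^s$, but its dimension can grow exponentially. The second family keeps $N$ directions per iteration. It includes selective MPGMRES [11] and the multipreconditioned Orthomin algorithm of Bovet, Gosselet, and Spillane [3]. These are the affordable methods, but their search spaces need not contain any of those Krylov spaces.

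With one preconditioner, convergence is well understood in terms of the numerical range. The one-step estimate of Elman [9] was improved by Beckermann [1] to a bound that is sharp up to a factor 3; see also [5]. A one-step estimate carries over to multipreconditioned Orthomin. Beckermann's bound relies on polynomials of high degree, so its proof does not. The same obstacle arises for flexible GMRES, for which a bound of Elman type was obtained recently [12]. To the author's knowledge, it has remained open how much is lost by keeping only $N$ directions, and how much is gained over a well-chosen fixed combination.

Both questions are answered here in the worst case. Let the joint numerical range of $(AH^1,\dots,AH^N)$ lie in a compact convex set $\Omega\not\ni0$, and let $\gamma$ be the convergence factor of $\Omega$ defined in (2.3).

* The worst-case relative residual of multipreconditioned Orthomin after $k$ iterations lies between $\gamma^{-k}$ and $3\gamma^{-k}$ (Theorems 3.1 and 3.2). For $N=1$ the upper bound is Beckermann's theorem.
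* This worst case is exactly that of complete MPGMRES. The equality holds over any class of problems that is closed under compression (Corollary 3.3).
* The factor $\gamma_{\rm lin}$ of the best fixed combination satisfies $\cosh(\log\gamma)\le\gamma_{\rm lin}\le\gamma$. If $\Omega$ is real, then $\gamma_{\rm lin}=\gamma$. For complex $\Omega$ and large $N$, $\log\gamma_{\rm lin}$ can be almost as small as $(\log\gamma)^2$ (section 4).

The proof has two ingredients. The first is that all $N$ operators take Hessenberg form simultaneously when they are compressed to the span of the residuals. That orthogonality relations alone can yield optimal rates is a known principle in convex minimization [7]. The second is a family of Faber polynomials in noncommuting variables. They are built from the extremal curves of Lempert [15, 16] and bounded by the positivity argument of [1].

The article is organized as follows. Section 2 presents the algorithms and the compression lemma. Section 3 contains the main result and its proof. Section 4 makes the comparison with fixed combinations. Section 5 gives an application to Schwarz methods and shows that a selection rule used in MPGMRES does not share the guarantee.

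## 2. Multipreconditioned minimal residual methods

Residuals are measured in an arbitrary inner product $\langle\cdot,\cdot\rangle$ on $\mathbb C^n$, and orthogonality always refers to it. The first two assumptions are

(A1) $A\in\mathbb C^{n\times n}$ is nonsingular, and $H^1,\dots,H^N\in\mathbb C^{n\times n}$ are arbitrary,

(A2) $U$ is a full rank matrix with fewer than $n$ columns, possibly none, whose range is the deflation space.

The preconditioned operators are $B^s:=AH^s$, and $B:=(B^1,\dots,B^N)$.

### 2.1. Description of the algorithms and well-known results

Algorithm 1 is multipreconditioned Orthomin [3] with full orthogonalization and a test in the spirit of [18]. Since the residual norm is computable, the test needs no spectral information.

---

**Algorithm 1.** Adaptive multipreconditioned Orthomin for initial guess $x_{00}$ and threshold $\tau\in[0,1)$.

1. Let $x_0$ minimize $\|b-Ax\|$ over $x_{00}+\operatorname{range}(U)$; $r_0=b-Ax_0$.
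2. **for** $i=0,1,\dots,$ convergence **do**
3. &emsp;**if** $i=0$ or $\|r_i\|>\tau\|r_{i-1}\|$ **then** $Z_i=[H^1r_i\,|\dots|\,H^Nr_i]$ **else** $Z_i=Hr_i$.
4. &emsp;Obtain $P_i$ from $Z_i$ by subtracting combinations of the columns of $U,P_0,\dots,P_{i-1}$, so that $Q_i=AP_i$ is orthogonal to $AU,Q_0,\dots,Q_{i-1}$.
5. &emsp;Let $\alpha_i$ minimize $\|r_i-Q_i\alpha\|$; $x_{i+1}=x_i+P_i\alpha_i$; $r_{i+1}=r_i-Q_i\alpha_i$.
6. **end**

---

An iteration is called *multipreconditioned* if the first branch of line 3 is taken. For $\tau=0$ this is true of all iterations. The spaces $\mathcal S_i:=\operatorname{range}(AU)+\sum_{j<i}\operatorname{range}(Q_j)$ are nested, and by construction:

1. $r_i\perp\mathcal S_i$, and $r_j-r_i\in\mathcal S_i$ for $j\le i$.
2. $AHr_i\in\mathcal S_{i+1}$.
3. If iteration $i$ is multipreconditioned, then $B^sr_i\in\mathcal S_{i+1}$ for every $s$.

A *noncommutative polynomial* is a linear combination of words in $N$ letters. Its degree is the length of its longest word. Let $\mathcal P_k$ be the set of those of degree at most $k$ with constant term $p(0)=1$. Without deflation, the residual $r_k^{\rm c}$ of complete MPGMRES satisfies [11]

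$$\|r_k^{\rm c}\|=\min_{p\in\mathcal P_k}\|p(B)r_0\|.\tag{2.1}$$

In that case, by induction, the residual $r_k$ of Algorithm 1 has the form $p(B)r_0$ with $p\in\mathcal P_k$. Hence $\|r_k^{\rm c}\|\le\|r_k\|$.

### 2.2. The joint numerical range and its convergence factor

The joint numerical range of the deflated problem is

$$W(B):=\big\{(\langle B^1y,y\rangle,\dots,\langle B^Ny,y\rangle);\ \|y\|=1,\ y\perp\operatorname{range}(AU)\big\}.\tag{2.2}$$

For any other tuple of matrices, $W$ is defined without the orthogonality constraint. The last assumption is

(A3) $W(B)\subset\Omega$, where $\Omega\subset\mathbb C^N$ is compact and convex and $0\notin\Omega$.

Write $w\cdot z:=\sum_sw_sz_s$ and $H_w:=\sum_sw_sH^s$. By separation, a set as in (A3) exists if and only if the numerical range of some combination $AH_w$ lies in the open right half-plane. Neither $w$ nor $\Omega$ has to be known.

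For any compact $\Omega\subset\mathbb C^N$, the convergence factor is defined through ordinary polynomials in $N$ variables:

$$\gamma(\Omega):=\sup\big\{|p(0)|^{1/k};\ k\ge1,\ \deg p\le k,\ \max_\Omega|p|\le1\big\}\in[1,\infty].\tag{2.3}$$

Its logarithm is the pluricomplex Green function of $\Omega$ with pole at infinity, evaluated at $0$ [13]. The following properties will be used.

(a) $\gamma$ does not increase when $\Omega$ grows.

(b) If $\Omega_\varepsilon$ is the closed $\varepsilon$-neighborhood of $\Omega$, then $\gamma(\Omega_\varepsilon)\to\gamma(\Omega)$ as $\varepsilon\to0$. Indeed, $\max_{\Omega_\varepsilon}|p|\to\max_\Omega|p|$ for each $p$.

(c) Under (A3), $\gamma>1$. Indeed, if $\operatorname{Re}w\cdot z\ge1$ on $\Omega$, then $\max_\Omega|1-t\,w\cdot z|<1$ for small $t>0$.

(d) For $N=1$ and $\Omega\not\ni0$ convex and not a point, $\gamma=|\Phi(0)|$, where $\Phi$ maps the exterior of $\Omega$ conformally onto the exterior of the unit disk and fixes $\infty$.

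An example of (d) is needed later. For $\delta,Y>0$ and $0\le\beta<\pi/2$, let $\Lambda(\delta,Y,\beta)$ be the closure of $\{\delta+y;\ |\arg(y/(Y-y))|\le\beta\}$. This is a lens with vertices $\delta$ and $\delta+Y$ and half-angle $\beta$. The map $y\mapsto y/(y-Y)$ sends its exterior to a sector of half-angle $\pi-\beta$, and sends $\infty$ to $1$. Therefore

$$\log\gamma(\Lambda(\delta,Y,\beta))=2\operatorname{artanh}\Big[\Big(\frac{\delta}{\delta+Y}\Big)^{\pi/(2\pi-2\beta)}\Big].\tag{2.4}$$

### 2.3. Compression to the span of the residuals

The compression of $B$ to a subspace $\mathcal X$ is the tuple $\widehat B$ of operators $\widehat B^s:=\Pi_{\mathcal X}B^s|_{\mathcal X}$, where $\Pi_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$.

**Lemma 2.1.** *Assume (A1), (A2), and $r_0\neq0$. Let $0=i_0<\dots<i_{k-1}<i_k$, where iterations $i_0,\dots,i_{k-1}$ are multipreconditioned. Let $\widehat B$ be the compression of $B$ to $\mathcal X=\operatorname{span}\{r_{i_0},\dots,r_{i_k}\}$. Then $W(\widehat B)\subset W(B)$ and*

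$$\|r_{i_k}\|\le\|p(\widehat B)r_0\|\quad\text{for every }p\in\mathcal P_k.$$

*Proof.* The inclusion holds because $\mathcal X\perp\operatorname{range}(AU)$. Set $y_j=r_{i_j}$ and $d_j=y_j-y_{j+1}$. By property 1, $d_j$ belongs to $\mathcal S_{i_{j+1}}$ and is orthogonal to $\mathcal S_{i_j}$. Thus $d_0,\dots,d_{k-1},y_k$ are pairwise orthogonal, and they span $\mathcal X$. Some of them may vanish. It follows that, for $1\le j\le k$,

$$\mathcal X_j:=\operatorname{span}\{d_0,\dots,d_{j-1}\}=\{y\in\mathcal X;\ y\perp y_j,\dots,y_k\}.$$

By properties 1 and 3, $\langle\widehat B^sy_j,y_l\rangle=\langle B^sy_j,y_l\rangle=0$ for $l>j$. Hence $\widehat B^sy_j\in\mathcal X_{j+1}$ for $j<k$. Since $\mathcal X_j\subset\operatorname{span}\{y_0,\dots,y_j\}$, this gives

$$\widehat B^sr_0\in\mathcal X_1,\qquad\widehat B^s\mathcal X_j\subset\mathcal X_{j+1}\quad(1\le j<k,\ 1\le s\le N).$$

Every word of length between $1$ and $k$ therefore maps $r_0$ into $\mathcal X_k$, which is orthogonal to $y_k$. Consequently $\langle p(\widehat B)r_0,y_k\rangle=\langle r_0,y_k\rangle=\|y_k\|^2$, and the Cauchy–Schwarz inequality ends the proof. □

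Although Algorithm 1 never forms most of the words in the $B^s$, all of them are available for its analysis. The price is that the polynomial must be small on a compression that is not known in advance.

## 3. Main result: The sharp convergence rate

### 3.1. Convergence results

Throughout this section $\gamma=\gamma(\Omega)$, with the convention $1/\infty=0$.

**Theorem 3.1.** *Assume (A1)–(A3). If $k\ge1$ of the first $i$ iterations of Algorithm 1 are multipreconditioned, then*

$$\|r_i\|\le\min\Big\{1,\frac{2}{\gamma^k-\gamma^{-1}}\Big\}\|r_0\|\le3\gamma^{-k}\|r_0\|.$$

**Theorem 3.2.** *Let $\Omega\subset\mathbb C^N$ be compact and convex with $0\notin\Omega$, and let $K\ge1$. There are diagonal matrices $B^1,\dots,B^N$ with $W(B)\subset\Omega$, and a vector $r_0\ne0$, for which complete MPGMRES in the Euclidean norm satisfies*

$$\|r_k^{\rm c}\|\ge\gamma^{-k}\|r_0\|\quad\text{for }k=1,\dots,K.$$

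The proofs are given in sections 3.2–3.4. Two consequences are drawn first.

**Corollary 3.3.** *Let $\mathcal C$ be a class of $N$-tuples of square matrices, of any size, that is closed under compressions $B^s\mapsto V^*B^sV$ with $V^*V=I$. Let $\tau=0$ and let $U$ be empty.*

1. *For every $k$, the supremum of $\|r_k\|/\|r_0\|$ over $B\in\mathcal C$ and $r_0\neq0$ is the same for Algorithm 1 and for complete MPGMRES.*
2. *Assume also that $\mathcal C$ is closed under direct sums, and that the set $\Omega$ of its $1\times1$ members is compact and avoids $0$. Then this supremum lies between $\gamma^{-k}$ and $3\gamma^{-k}$.*

*Proof.* One inequality in item 1 is $\|r_k^{\rm c}\|\le\|r_k\|$. For the other, Lemma 2.1 and (2.1) show that $\|r_k\|$ is at most the residual norm of complete MPGMRES for $\widehat B\in\mathcal C$ and the same $r_0$.

In item 2, one-dimensional compressions show that $W(B)\subset\Omega$ for all $B\in\mathcal C$. The class contains every diagonal tuple whose joint eigenvalues lie in $\Omega$, so $\Omega$ is convex. Theorems 3.1 and 3.2 then apply. □

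Any class defined by linear matrix inequalities

$$\sum_s\big(C_s\otimes B^s+C_s^*\otimes B^{s*}\big)\preceq C_0\otimes I$$

is closed under both operations. This includes bounds on the norms and on the Hermitian parts of any combinations of the $B^s$. The equality in item 1 concerns worst cases. On a particular system, complete MPGMRES may be faster.

**Corollary 3.4.** *Assume (A1)–(A3), $0<\tau<1$, and $0<\varepsilon<1$. To reach $\|r_i\|\le\varepsilon\|r_0\|$, Algorithm 1 performs at most $1+\log(3/\varepsilon)/\log\gamma$ multipreconditioned iterations and at most $\log(1/\varepsilon)/\log(1/\tau)$ other iterations.*

*Proof.* The first count follows from Theorem 3.1. Let $i$ be the first index at which the tolerance is met, and let $m$ be the number of other iterations before it. Each of these passed the test, so $\varepsilon\|r_0\|<\|r_{i-1}\|\le\tau^m\|r_0\|$. □

*Remark* 1. Only properties 1 and 3 enter the proof of Theorem 3.1. It therefore holds for any test and with any additional search directions. By property 2, it also holds for the single preconditioner $H$ with every iteration counted, provided that the numerical range of $AH$ avoids $0$.

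### 3.2. An extremal curve and its dual

Let $\mathbb D$ be the open unit disk, $\mathbb T$ the unit circle, $\sigma$ the normalized arc length, and $P_\rho(\zeta)=(1-\rho^2)/|\zeta-\rho|^2$ the Poisson kernel. The following standard facts are used [8].

* A function in the Hardy space $\mathcal H^1$ is the Poisson integral of its boundary values.
* (F. and M. Riesz.) A measure on $\mathbb T$ that annihilates $\zeta^j$ for all $j\ge0$ equals $m\,d\sigma$ with $m\in\mathcal H^1$ and $m(0)=0$.
* (Herglotz.) A holomorphic function $u$ on $\mathbb D$ with $\operatorname{Re}u\ge0$ has the form $u(\zeta)=\mathrm i\operatorname{Im}u(0)+\int\frac{\xi+\zeta}{\xi-\zeta}\,d\nu(\xi)$, where $\nu$ is a positive measure of mass $\operatorname{Re}u(0)$. Its Taylor coefficients of positive order are thus bounded by $2\operatorname{Re}u(0)$.

A map $F:\mathbb D\setminus\{0\}\to\mathbb C^N$ is called *admissible* if $\zeta F(\zeta)$ is bounded and holomorphic on $\mathbb D$ and $F\in\Omega$ almost everywhere on $\mathbb T$.

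The next lemma is in substance due to Lempert [15, 16]; see also [17]. A proof by duality, along the lines of [6], is included because no smoothness of $\Omega$ is assumed.

**Lemma 3.5.** *Let $\Omega\not\ni0$ be compact and convex with nonempty interior. There exist $\rho\in(0,1/\gamma]$, an admissible $F$ with $F(\rho)=0$, and $\ell\in\mathcal H^1(\mathbb D;\mathbb C^N)$ with $\ell(0)=0$, such that the function $g:=\ell\cdot F\in\mathcal H^1$ satisfies $g(0)=1$ and*

$$\operatorname{Re}\big(g(\zeta)-\ell(\zeta)\cdot z\big)>0\quad(\zeta\in\mathbb D,\ z\in\Omega),\tag{3.1}$$

$$-\zeta\,\ell(\zeta)\cdot F'(\zeta)=1\quad(\zeta\in\mathbb D\setminus\{0\}).\tag{3.2}$$

*Proof.* Fix an interior point $z_0$ of $\Omega$.

*Construction of $F$.* Let $\mathcal R$ be the set of $r\in(0,1)$ at which some admissible map vanishes. The map $z_0-rz_0/\zeta$ shows that $\mathcal R$ contains all small $r$. If $F$ is admissible, $F(r)=0$, and $\deg p\le k$, the maximum principle for $\zeta^kp(F(\zeta))$ gives $r^k|p(0)|\le\max_\Omega|p|$. Hence $\rho:=\sup\mathcal R\le1/\gamma<1$.

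Take admissible maps whose zeros tend to $\rho$. A subsequence converges weak-$*$ on $\mathbb T$ and locally uniformly in $\mathbb D\setminus\{0\}$. Since $\Omega$ is a countable intersection of closed half-spaces, the limit $F$ is admissible. It satisfies $F(\rho)=0$.

*Construction of $\ell$.* In $C(\mathbb T;\mathbb C^N)$, let $\mathcal O$ be the open convex set of maps with values in the interior of $\Omega$. Let $\mathcal A$ be the complex subspace of maps $(1-\rho/\zeta)q(\zeta)$, with $q$ a vector polynomial. These sets are disjoint. Indeed, if $u$ were in both, then $u(\zeta)-ru(r)/\zeta$ would vanish at $r$ and be admissible for $r$ slightly larger than $\rho$.

By the Hahn–Banach theorem there is a nonzero vector measure $\mu$ with $\int u\cdot d\mu=0$ on $\mathcal A$ and $\operatorname{Re}\int u\cdot d\mu<0$ on $\mathcal O$. By the Riesz theorem, $(1-\rho/\zeta)\,d\mu=m\,d\sigma$ with $m\in\mathcal H^1$ and $m(0)=0$. Set $\ell=(1-\rho\zeta)m/(1-\rho^2)$, so that $d\mu=\ell P_\rho\,d\sigma$. Since $\ell(0)=0$, the function $g=\ell\cdot F$ belongs to $\mathcal H^1$.

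Any measurable $u:\mathbb T\to\Omega$ is a bounded almost everywhere limit of elements of $\mathcal O$: take its Poisson means and move them slightly toward $z_0$. Therefore

$$\operatorname{Re}\int\ell\cdot u\,P_\rho\,d\sigma\le0=\operatorname{Re}g(\rho)=\operatorname{Re}\int\ell\cdot F\,P_\rho\,d\sigma.$$

For $z\in\Omega$, choose $u=z$ where $\operatorname{Re}\ell\cdot(z-F)>0$, and $u=F$ elsewhere. This shows that the former set has measure zero. Letting $z$ run through a countable dense set gives

$$\operatorname{Re}\ell(\zeta)\cdot(F(\zeta)-z)\ge0\quad\text{for almost all }\zeta\in\mathbb T\text{ and all }z\in\Omega.\tag{3.3}$$

Let $a=g(0)$. Then $\operatorname{Re}a=\int\operatorname{Re}\ell\cdot(F-z_0)\,d\sigma>0$, because $z_0$ is interior and $\ell\ne0$.

*Proof of the two properties.* For real $t$, let $u_t(\zeta)=\ell(\zeta)\cdot(F(\zeta)-F(e^{\mathrm it}\zeta))$. This function is in $\mathcal H^1$, and it has nonnegative real part by (3.3). Its value at $0$ is $a(1-e^{-\mathrm it})$. As the real part of this value is nonnegative for both signs of $t$, $a$ is real. Rescale $\ell$ so that $a=1$.

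The function $g-\ell\cdot z$ now equals $1$ at the origin, so (3.1) follows from (3.3) and the minimum principle. Moreover, $\operatorname{Re}u_t(0)=1-\cos t$, and the coefficient bound gives

$$|u_t(\zeta)-(1-e^{-\mathrm it})|\le\frac{2(1-\cos t)}{1-|\zeta|}.$$

Dividing by $t$ and letting $t\to0$ yields $-\mathrm i\zeta\,\ell(\zeta)\cdot F'(\zeta)=\mathrm i$, which is (3.2). □

### 3.3. Faber polynomials in noncommuting variables

With the notation of Lemma 3.5, define $f_0,f_1,\dots$ by the formal expansion

$$\Big(g(\zeta)-\sum_{s=1}^N\ell_s(\zeta)X_s\Big)^{-1}=\sum_{k\ge0}f_k(X)\,\zeta^k.\tag{3.4}$$

Since $g(0)=1$ and $\ell(0)=0$, $f_k$ is a noncommutative polynomial of degree at most $k$. For $N=1$ these are the classical Faber polynomials. In that case, the first estimate below is from [1] and the second goes back to [14].

**Lemma 3.6.** *Under the assumptions of Lemma 3.5, the following hold for $k\ge1$.*

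1. *$\|f_k(T)\|\le2$ for every tuple $T$ of matrices with $W(T)\subset\Omega$.*
2. *$|f_k(0)-\rho^{-k}|\le\rho$.*
3. *$\rho=1/\gamma$.*

*Proof of item* 1. Let $G(\zeta)=g(\zeta)I-\sum_s\ell_s(\zeta)T^s$. For a unit vector $y$, one has $\langle G(\zeta)y,y\rangle=g(\zeta)-\ell(\zeta)\cdot z$ for some $z\in\Omega$. By (3.1), $G(\zeta)$ has positive definite Hermitian part. It is therefore invertible, and the Hermitian part $R(\zeta)$ of $G(\zeta)^{-1}$ is positive definite. For $r<1$, the expansion (3.4) gives

$$\int R(r\zeta)\,d\sigma=I,\qquad r^kf_k(T)=2\int\zeta^{-k}R(r\zeta)\,d\sigma.$$

Two applications of the Cauchy–Schwarz inequality yield

$$r^k|\langle f_k(T)x,y\rangle|\le2\int\langle R(r\zeta)x,x\rangle^{1/2}\langle R(r\zeta)y,y\rangle^{1/2}\,d\sigma\le2\|x\|\,\|y\|.$$

It remains to let $r\to1$.

*Proof of item* 2. Define $\psi_k(\omega)=f_k(F(\omega))-\omega^{-k}$. The claim is that $|\psi_k(\rho)|\le\rho$. By the Schwarz lemma, it suffices to show that $\psi_k$ is holomorphic on $\mathbb D$, vanishes at $0$, and is bounded by $1$.

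The function $\omega\,(g(\zeta)-\ell(\zeta)\cdot F(\omega))$ is holomorphic on $\mathbb D^2$ and vanishes for $\omega=\zeta$. Write it as $(\omega-\zeta)J(\zeta,\omega)$ with $J$ holomorphic. By (3.2), $J=1$ on the diagonal. Near $(0,0)$ it follows that $1/J=1+(\omega-\zeta)E$ with $E$ holomorphic. For small $\omega$ and $|\zeta|<|\omega|$, this gives

$$\frac1{g(\zeta)-\ell(\zeta)\cdot F(\omega)}=\frac{\omega}{\omega-\zeta}+\omega E(\zeta,\omega).$$

Comparing coefficients of $\zeta^k$ shows that $\psi_k$ is holomorphic at $0$ with $\psi_k(0)=0$. It is bounded on $\mathbb D$ because $F$ is bounded near $\mathbb T$.

For almost every $\omega\in\mathbb T$, the point $F(\omega)$ is in $\Omega$. The function $1/(g-\ell\cdot F(\omega))$ then has positive real part and equals $1$ at the origin. Its Herglotz measure $\nu_\omega$ is a probability measure, and

$$1+\omega^k\psi_k(\omega)=\omega^kf_k(F(\omega))=2\int(\omega/\xi)^k\,d\nu_\omega(\xi)\quad(k\ge1).\tag{3.5}$$

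The averages of (3.5) over $k=1,\dots,K$ are bounded by $2$. They converge to $2\nu_\omega(\{\omega\})$ as $K\to\infty$. On the other hand, any fixed Fourier coefficient of $\omega^k\psi_k(\omega)$ vanishes for large $k$. By dominated convergence, the limit has the Fourier coefficients of the constant $1$. Thus $\nu_\omega(\{\omega\})=1/2$ almost everywhere. This atom contributes exactly $1$ to (3.5), and the rest of the measure has mass $1/2$. Hence $|\psi_k|\le1$ almost everywhere on $\mathbb T$, and so on $\mathbb D$.

*Proof of item* 3. Item 1 for $1\times1$ matrices gives $\max_\Omega|f_k|\le2$. By (2.3) and item 2, $\gamma\ge((\rho^{-k}-\rho)/2)^{1/k}$ for all $k$, so $\gamma\ge1/\rho$. The reverse inequality is part of Lemma 3.5. □

### 3.4. Proof of the theorems

*Proof of Theorem* 3.1. By property (b), it suffices to treat the case where $\Omega$ has nonempty interior. Apply Lemma 2.1 to the $k$ multipreconditioned iterations, with $i_k=i$ and $p=f_k/f_k(0)$. Since $W(\widehat B)\subset\Omega$, Lemma 3.6 gives

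$$\|r_i\|\le\frac{\|f_k(\widehat B)\|}{|f_k(0)|}\,\|r_0\|\le\frac{2}{\gamma^k-\gamma^{-1}}\,\|r_0\|.$$

Also $\|r_i\|\le\|r_0\|$. The last inequality of the theorem is immediate if $\gamma^k\le3$. Otherwise it follows from $\gamma^k-\gamma^{-1}\ge2\gamma^k/3$. □

*Proof of Theorem* 3.2. First let $\Omega$ have nonempty interior. Let $\nu$ be the image of $P_\rho\,d\sigma$ under $F$, which is a probability measure on $\Omega$. For an ordinary polynomial $p$ with $\deg p\le k$ and $p(0)=1$,

$$\int|p|^2\,d\nu=\int|\zeta^kp(F(\zeta))|^2P_\rho\,d\sigma\ge\Big|\int\zeta^kp(F(\zeta))P_\rho\,d\sigma\Big|^2=\rho^{2k}=\gamma^{-2k}.$$

For general $\Omega$, take a weak-$*$ limit of the measures obtained for $\Omega_\varepsilon$. By (b), it is a probability measure on $\Omega$ with the same lower bound.

By Carathéodory's theorem on convex hulls, there is a finitely supported probability measure $\sum_j\nu_j\delta_{z^{(j)}}$ on $\Omega$ with the same moments up to order $K$ in $z$ and in $\bar z$. Set $A=I$, $H^s=B^s=\operatorname{diag}(z_s^{(j)})_j$, and $r_0=(\sqrt{\nu_j})_j$. Then $W(B)\subset\Omega$, $\|r_0\|=1$, and $\|p(B)r_0\|^2=\int|p|^2d\nu$ for $p\in\mathcal P_K$. The result follows from (2.1). □

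## 4. Comparison with a fixed combination of the preconditioners

The numerical range of $AH_w$ lies in the planar set $w\cdot\Omega=\{w\cdot z;\ z\in\Omega\}$. The factor that corresponds to the best choice of weights is

$$\gamma_{\rm lin}(\Omega):=\sup_{w\in\mathbb C^N}\gamma(w\cdot\Omega).$$

It is known that linear projections need not determine the pluricomplex Green function [2]. The size of the gap is what matters here.

**Proposition 4.1.** *Let $\Omega\not\ni0$ be compact and convex. Then $\cosh(\log\gamma)\le\gamma_{\rm lin}\le\gamma$. If $\Omega\subset\mathbb R^N$, then $\gamma_{\rm lin}=\gamma$.*

*Proof.* The upper bound follows by composing polynomials of one variable with $z\mapsto w\cdot z$.

For the lower bound, apply Lemma 3.5 to $\Omega_\varepsilon$ and set $w=-\ell(\rho)$. For $z\in\Omega$, the function $g-\ell\cdot z$ has positive real part, equals $1$ at $0$, and equals $w\cdot z$ at $\rho$. By the Herglotz formula,

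$$\Big|w\cdot z-\frac{1+\rho^2}{1-\rho^2}\Big|\le\frac{2\rho}{1-\rho^2}.$$

This disk has factor $(1+\rho^2)/(2\rho)=\cosh(\log\gamma(\Omega_\varepsilon))$. If $\Omega$ is real, then $(\operatorname{Re}w)\cdot\Omega$ lies in the interval $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$, whose factor is $1/\rho=\gamma(\Omega_\varepsilon)$. In both cases, let $\varepsilon\to0$. □

Self-adjoint operators have a real joint numerical range, so a gain of this kind requires non-Hermitian ones. Since $\log\cosh t\sim t^2/2$, the gain in the iteration count is at most quadratic. The next theorem shows that this exponent cannot be improved.

**Theorem 4.2.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all small $\varepsilon>0$, there exist $N$ (depending on $\eta$ and $\varepsilon$) and a compact convex set $\Omega\subset\mathbb C^N\setminus\{0\}$ with*

$$\log\gamma(\Omega)\ge\varepsilon,\qquad\log\gamma_{\rm lin}(\Omega)\le C\varepsilon^{2-\eta}.$$

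*Moreover, for each $K$ there are diagonal matrices with $W(B)\subset\Omega$ and the following property. For every $w$ and every $k\le K$, GMRES preconditioned by $H_w$ has, for some right-hand side, a relative residual at step $k$ of at least $\frac12\exp(-C\varepsilon^{2-\eta}k)$.*

For the same matrices and every right-hand side, the relative residual of Algorithm 1 with $\tau=0$ is at most $3\exp(-\varepsilon k)$.

*Proof.* Fix $q\in(1,2)$ and $\beta\in(0,\pi/2)$ with $(1+1/q)\,\pi/(2\pi-2\beta)\ge2-\eta$. Constants denoted by $C$ depend only on $q$ and $\beta$.

*Definition of $\Omega$.* Let $h_0(\xi)=|1-\xi|^q$ on $\mathbb T$, and let $I_q=\int|1-\xi|^{q-2}d\sigma<\infty$. Since $|\xi-r|^2\ge r|1-\xi|^2$, the harmonic extension of $h_0$ is at most $4I_q\varepsilon$ on $[1-\varepsilon,1]$. Set

$$h=\frac{h_0-5I_q\varepsilon}{\int(h_0-5I_q\varepsilon)\,d\sigma},\qquad m_s=\int\xi^sh\,d\sigma.$$

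The $m_s$ are real by symmetry, and $\sum_{s\ge1}|m_s|\le C$ because the derivative of $h$ is bounded by $C$. The harmonic extension of $h$ is negative on $[1-\varepsilon,1]$. By uniform convergence, $N$ can be chosen so that the same is true of the Fejér mean

$$h_N(\zeta)=1+2\operatorname{Re}\sum_{s=1}^Nc_sm_s\zeta^s,\qquad c_s=1-\frac s{N+1}.$$

Let $\Omega$ be the convex hull of the curve $\{(\xi^s-m_s)_{s=1}^N;\ \xi\in\mathbb T\}$. The curve lies in no real hyperplane, so $\Omega$ has nonempty interior.

*Lower bound for $\gamma$.* The Fejér kernel is nonnegative, and hence

$$h_N(\zeta)+2\operatorname{Re}\sum_sc_sz_s\zeta^s\ge0\quad(z\in\Omega,\ \zeta\in\mathbb T).$$

As $h_N(1)<0$, it follows that $0\notin\Omega$. Insert $z=F(\zeta)$ from Lemma 3.5 and integrate against $P_\rho$. The sum becomes a bounded holomorphic function that vanishes at $\rho$, so $h_N(\rho)\ge0$. Thus $\rho<1-\varepsilon$ and $\log\gamma\ge\varepsilon$.

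*Description of the projections.* For $w\in\mathbb C^N$, let $u(\zeta)=\sum_sw_s(\zeta^s-m_s)$. Then $\int uh\,d\sigma=0$. The set $\Omega_w:=w\cdot\Omega$ is the convex hull of $u(\mathbb T)$, and it contains $u(\mathbb D)$.

If $0\in\Omega_w$, then $\gamma(\Omega_w)=1$. Otherwise, rescale $w$ so that the point of $\Omega_w$ nearest to $0$ is a number $\delta>0$ and $\operatorname{Re}u(0)=1$. Then $\operatorname{Re}u\ge\delta$, and $d\mu=\operatorname{Re}u\,d\sigma$ is a probability measure with $\int h_0\,d\mu=5I_q\varepsilon$. With Hölder's inequality, this gives

$$\delta\le C\varepsilon,\qquad\int|1-\xi|\,d\mu\le\theta:=(5I_q\varepsilon)^{1/q}.$$

The coefficient bound gives $|w_s|\le2$, so $|u(0)|\le C$. The Herglotz formula and the identity

$$\frac{\xi+\zeta}{\xi-\zeta}=\frac2{1-\zeta}-1+\frac{2\zeta(1-\xi)}{(\xi-\zeta)(1-\zeta)}$$

then show that

$$\Big|u(\zeta)-\frac2{1-\zeta}\Big|\le C+\frac{2\theta}{(1-|\zeta|)\,|1-\zeta|}.$$

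Set $\alpha=(\pi/2-\beta)/2$, $t=8\theta/\sin^2\alpha$, and $Y=\sin\alpha/(2t)$. Let $\zeta=1-te^{\mathrm i\chi}$ with $|\chi|\le\pi/2-\alpha$. For small $\varepsilon$, one has $1-|\zeta|\ge(t\sin\alpha)/2$, $C\le Y$, and $\delta<Y$. Therefore

$$|u(\zeta)-2e^{-\mathrm i\chi}/t|\le2Y.\tag{4.1}$$

*Each projection contains a wide lens.* The claim is that $\delta+y\in\Omega_w$ whenever $|y|\le Y$ and $|\arg y|\le\beta$. If this fails for some $y$, there is $\varphi\in[-\pi,\pi]$ with

$$\operatorname{Re}e^{\mathrm i\varphi}(\delta+y)<\operatorname{Re}e^{\mathrm i\varphi}v\quad\text{for all }v\in\Omega_w.$$

The choice $v=\delta$ forces $|\varphi|>\pi/2-\beta=2\alpha$. There is then a $\chi$ with $|\chi|\le\pi/2-\alpha$ and $\cos(\varphi-\chi)\le-\sin\alpha$. For the corresponding $v=u(\zeta)$, estimate (4.1) gives $\operatorname{Re}e^{\mathrm i\varphi}v\le-4Y+2Y=-2Y$. The left-hand side above is at least $-\delta-Y>-2Y$, which is a contradiction.

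In particular, $\Omega_w\supset\Lambda(\delta,Y,\beta)$. Since $\delta/Y\le C\varepsilon^{1+1/q}$, formula (2.4) gives $\log\gamma(\Omega_w)\le C\varepsilon^{2-\eta}$, uniformly in $w$.

*The matrices.* Polynomials of degree at most $K$ form a finite-dimensional space. There is therefore a finite set $\Omega'\subset\Omega$ with $\max_\Omega|p|\le2\max_{\Omega'}|p|$ for all of them. Let $A=I$, and let the $H^s$ be diagonal with joint spectrum $\Omega'$. For a normal matrix, the worst-case relative residual of GMRES at step $k$ is the minimum, over $\deg p\le k$ and $p(0)=1$, of the maximum of $|p|$ on the spectrum [10]. Here this is at least $\frac12\gamma(\Omega_w)^{-k}$ by (2.3). □

## 5. Application: Schwarz methods and the choice of search directions

### 5.1. Problems with positive definite Hermitian part

Let $A=M+L$, with $M$ Hermitian positive definite and $L$ skew-Hermitian, as for coercive convection-diffusion problems. Following [19], let the $H^s$ be the components of a Hermitian positive definite domain decomposition preconditioner $H$ for $M$, and take $\langle x,y\rangle=y^*Hx$. Let $\kappa$ be the ratio of the extreme eigenvalues of $HM$, and let $\omega$ be the spectral radius of $M^{-1}L$. The one-step estimate in [19] leads to an iteration count proportional to $\kappa(1+\omega^2)$.

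**Corollary 5.1.** *In this setting, let $\beta=\arctan(2\omega)+\arctan(\omega/(1+4\omega^2))$. Then $\beta<\pi/2$. For any $\tau$, Algorithm 1 reaches a relative residual $\varepsilon\in(0,1)$ in at most*

$$1+\tfrac12\big(1+4\kappa(1+2\omega^2)\big)^{\pi/(2\pi-2\beta)}\log(3/\varepsilon)$$

*iterations.*

*Proof.* The product of the two tangents is less than $1$, so $\beta<\pi/2$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $HM$. With $v=Hy$, one has $\langle AHy,y\rangle=v^*Av$ and $\|y\|^2=v^*H^{-1}v$. Any point $z$ in the numerical range of $AH$ thus satisfies

$$\lambda_{\min}\le\operatorname{Re}z\le\lambda_{\max},\qquad|\operatorname{Im}z|\le\omega\operatorname{Re}z.$$

Set $\delta=\lambda_{\min}/2$ and $Y=(2+4\omega^2)\lambda_{\max}$. Then $|\arg(z-\delta)|\le\arctan(2\omega)$ and $|\arg(Y+\delta-z)|\le\arctan(\omega/(1+4\omega^2))$. Hence $z\in\Lambda(\delta,Y,\beta)$. The result follows from Remark 1 and (2.4). □

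The exponent is always below $1$, and it tends to $1/2$ as $\omega\to0$. For ordinary GMRES this bound follows from [1]. The corollary shows that it survives any pattern of multipreconditioned iterations.

### 5.2. The selection rule matters

Lemma 2.1 relies on applying the preconditioners to the residual. One of the selective rules in [11] applies them instead to the sum of the columns of the newest Arnoldi block. No bound like Theorem 3.1 holds for that rule, as the following example shows.

Let $v_0,a_1,b_1,\dots,a_K,b_K$ be an orthonormal basis, and set $v_j=(a_j+b_j)/\sqrt2$ for $j\ge1$. Define $S_1v_j=a_{j+1}$ and $S_2v_j=b_{j+1}$ for $0\le j<K$. Let both maps vanish on the orthogonal complement of $v_0,\dots,v_{K-1}$. Take

$$A=I,\qquad H^1=I+\tfrac9{10}S_1,\qquad H^2=I+9S_2,\qquad r_0=v_0.$$

Since $\|I-B^1\|=0.9$, Algorithm 1 with $\tau=0$ satisfies $\|r_k\|\le0.9^k$.

With the other rule, Gram–Schmidt orthogonalization produces the blocks $[a_j\,|\,b_j]$. The preconditioners are therefore applied to multiples of $v_0,v_1,\dots$. With $c=-11/(9\sqrt2)$, the vector

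$$y=v_0-\sum_{j=0}^{K-1}c^{\,j}\big(\tfrac{10}9a_{j+1}+\tfrac19b_{j+1}\big)$$

satisfies $\langle v_j,y\rangle=c^{\,j}$. It is thus orthogonal to $B^1v_j$ and $B^2v_j$ for all $j<K$. Moreover, $\langle r_0,y\rangle=1$ and $\|y\|^2\le243/41<6$. The residual norm consequently stays above $0.4$ for $K$ iterations, and $K$ is arbitrary.

## 6. Conclusion and perspectives

When the convex hull of the joint numerical range avoids the origin, the worst-case rate of multipreconditioning is given by the pluricomplex Green function. Applying the preconditioners to the current residual attains this rate with $N$ directions per iteration, and the exponentially larger space of complete MPGMRES cannot improve it. For non-Hermitian problems with many preconditioners, the rate can be almost quadratically better than that of every fixed combination.

The analysis assumes exact arithmetic and full orthogonalization, and no numerical experiments are reported. Like any numerical range bound, it ignores the benefit of isolated or clustered eigenvalues, and it is silent when the convex hull contains the origin. The sets in Theorem 4.2 are constructed for the purpose. It remains to determine the largest possible gain for a fixed $N$, and to estimate $\gamma$ for specific decompositions of convection-dominated and absorptive wave problems.
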